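# Network Coding for Computing: Split-Cut Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver in a directed acyclic network must evaluate, without error, a target function of messages held by $s$ sources over an alphabet of size $q$. Appuswamy, Franceschetti, Karamchandani and Zeger proposed a min-cut upper bound on the computing capacity for this problem. Their bound was later corrected, and then strengthened to the strong-partition bound.

We give a new upper bound, valid for every network and every target function, that implies the corrected min-cut bound. It uses cuts with two kinds of edges, charged at different prices. For any output alphabet, and for all but a fraction $s/\sqrt q$ of the target functions, the new bound is within a factor $5\cdot2^s(s+1)^2$ of the capacity in every network. For a fixed two-source network and a fixed output alphabet, as $q\to\infty$, we determine the capacity of almost all functions within a factor $2+o(1)$, and within $1+o(1)$ if the network has two hops.

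On a simple family of networks, the strong-partition bound exceeds the new bound by a factor $\Omega(s\log q)$ for almost all binary-valued functions as $q^s\to\infty$. No larger order is possible for functions that depend on all their arguments.

## 1 Introduction

We study how fast a network can deliver the values of a function whose arguments originate at different nodes. The best number of evaluations per use of the network is called the computing capacity.

Appuswamy, Franceschetti, Karamchandani and Zeger [1] formulated this problem for directed acyclic networks. Their main theorem compares the size of a cut with the number of inputs that the cut must distinguish. Huang, Tan, Yang and Guang [2] found that the theorem fails in general and supplied the correct count. The corrected bound is tight for multi-edge trees, for the identity function, and for sums over finite fields.

Guang, Yeung, Yang and Li [3] strengthened it by partitioning the cut. To our knowledge, their strong-partition bound is the best general bound in the literature. It is not always tight, as shown for the arithmetic sum in [4] and for vector-linear functions in [5]. Related bounds for variable-length codes appear in [6]. On the achievability side, Shah, Dey and Manjunath [7] optimized time-sharing among embeddings of a computation tree by linear programming.

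Another line of work applies communication complexity across the cuts of undirected networks [8, 9, 10, 11, 12]. Closest in spirit to this paper are the results of Chattopadhyay, Radhakrishnan and Rudra [10] and Chattopadhyay and Rudra [11]. They show that, for certain functions, the total communication needed for one evaluation is determined up to polylogarithmic factors by the cost of reaching a single median node.

We seek a cut bound that approximates the computing capacity of every directed acyclic network for a typical target function. The results are listed in Section 1.3, after the necessary definitions.

### 1.1 Network model and definitions

We use the model of [1]. A *network* $\mathcal N$ is a finite directed acyclic multigraph $G$ with sources $\sigma_1,\dots,\sigma_s$ and a receiver $\rho$ that is not a source. Every node has a path to $\rho$. Paths are directed and may have length zero. A *target function* is a map $f:\mathcal A^s\to\mathcal B$ between finite sets. Throughout,
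$$s\ge2,\qquad q=|\mathcal A|\ge2,\qquad |\mathcal B|\ge2,\qquad \beta=\min\{1,\log_q|\mathcal B|\}.$$

In a $(k,n)$ *code*, each source holds a vector in $\mathcal A^k$ and each edge carries a vector in $\mathcal A^n$. The vector on an edge is a function of what its tail receives or holds. The code is a *solution* if the receiver always obtains the $k$ componentwise values of $f$. The *computing capacity* $\mathcal C_{\rm cod}(\mathcal N,f)$ is the supremum of $k/n$ over all solutions.

For an edge set $X$, let $I_X$ index the sources with no path to $\rho$ in $G-X$. Let $K_X$ index the sources with a path in $G$ to the tail of an edge of $X$. The set $X$ is a *cut* if $I_X\ne\emptyset$.

**Definition 1.1** ([2]). Let $I,J$ be disjoint index sets and let $a\in\mathcal A^J$. For $x,x'\in\mathcal A^I$, write $x\equiv_a x'$ if $f(x,a,y)=f(x',a,y)$ for every assignment $y$ to the remaining indices. For a cut $X$, take $I=I_X$ and $J=K_X\setminus I_X$, and let $W_{X,f}$ be the largest number of classes of $\equiv_a$ over all $a$.

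The corrected min-cut bound [2] and the strong-partition bound [3] are
$$\text{min-cut}^*(\mathcal N,f)=\min_X\frac{|X|}{\log_q W_{X,f}},\qquad 
\text{part-cut}(\mathcal N,f)=\min_X\frac{|X|}{\log_q n_{X,f}},$$
where $X$ ranges over cuts. A ratio with denominator zero is read as $+\infty$. The original bound of [1] used $J=\emptyset$ in place of $K_X\setminus I_X$.

We need only the following features of the definition of $n_{X,f}$ in [3]. It is a maximum over the *strong partitions* of $X$, and every part of a strong partition is itself a cut. The partition with one part contributes $W_{X,f}$. Finally, $W_{X,f}\le n_{X,f}\le q^s$.

**Definition 1.2.** Let $I_1,\dots,I_m$ be disjoint nonempty sets of source indices, called *blocks*, where $m\ge1$. Let $C,D$ be disjoint edge sets. A node *misses* a block if no source in that block has a path to the node in $G-(C\cup D)$. The pair $(C,D)$ is a *split cut* for these blocks if the receiver misses some block and the tail of each edge in $C$ misses some block.

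Different nodes may miss different blocks. There is no condition on the tails of edges in $D$. Thus an edge in $D$ may carry finished values of $f$, whereas an edge in $C$ leaves a node that has only partial information.

**Definition 1.3.** Let $P=P_1\times\dots\times P_m$ be a product distribution on a product of finite sets, and let $h$ be a complex function on that product. Its *cube norm* is given by
$$\|h\|^{2^m}=\mathbb E\prod_{\omega\in\{0,1\}^m}h^{[\omega]}(x_1^{\omega_1},\dots,x_m^{\omega_m}).$$
All the variables are independent, and $x_l^0,x_l^1$ have law $P_l$. The function $h^{[\omega]}$ is $h$ if $\sum_l\omega_l$ is even and $\bar h$ otherwise.

The expectation is nonnegative by Lemma 7.1. For $m=1$ we have $\|h\|=|\mathbb Eh|$.

**Definition 1.4.** Given a split cut $(C,D)$ and its blocks, put $I=\bigcup_lI_l$ and $J=K_{C\cup D}\setminus I$. A *test* consists of:

- an assignment $a\in\mathcal A^J$;
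- a product distribution $P$ on $\mathcal A^{I_1}\times\dots\times\mathcal A^{I_m}$;
- a map $\varphi$ from $\mathcal A^I$ to a finite abelian group $\Gamma$ that is constant on each class of $\equiv_a$.

For $\theta\in(0,1]$, the *$\theta$-footprint* of $f$ at the split cut is
$$R_\theta=\sup_{\text{tests}}\Big(\frac1{|\Gamma|}\sum_{\chi}\|\chi\circ\varphi\|^\theta\Big)^{-1},$$
where $\chi$ runs over the characters of $\Gamma$. Taking the infimum over blocks, split cuts and $\theta$, define
$$\text{split-cut}(\mathcal N,f)=\inf\ \frac{|D|+\theta|C|}{\log_qR_\theta}.$$

Two simpler quantities will also be used. In both, the blocks are the $s$ individual sources and the minimum is over split cuts:
$$\kappa(\mathcal N,\beta)=\min_{(C,D)}\Big(|C|+\frac{|D|}{\beta}\Big),\qquad 
\mu(\mathcal N)=\min_{(C,\emptyset)}|C|.$$
These minima exist, since putting every edge in $C$ gives a split cut.

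### 1.2 Classes of target functions

**Definition 1.5.** Let $\lambda\in(0,1]$. A target function $f$ is *$\lambda$-mixing* if there are an abelian group structure on $\mathcal B$ and a product distribution on $\mathcal A^s$ such that
$$\frac1{|\mathcal B|-1}\sum_{\chi\neq1}\|\chi\circ f\|^{2^s}\le q^{-\lambda}.$$
Here each source forms its own block.

**Example 1.6.**

(a) All but a fraction at most $sq^{\lambda-1}$ of the maps $\mathcal A^s\to\mathcal B$ are $\lambda$-mixing. This follows from Lemma 7.3 and Markov's inequality.

(b) Let $\mathcal A=\mathbb F_q$ with $q\ge s$, and let $\pi$ be an additive surjection onto a group $\mathcal B$. Then $f(x)=\pi(x_1x_2\cdots x_s)$ is $(1-\log_q(s-1))$-mixing. Indeed, for the uniform distribution and $\chi\ne1$,
$$\|\chi\circ f\|^{2^s}=\mathbb E\,\chi\Big(\pi\Big(\prod_{i\le s}(x_i^0-x_i^1)\Big)\Big)=\Pr\Big[\prod_{i<s}(x_i^0-x_i^1)=0\Big]\le\frac{s-1}q .$$

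### 1.3 Contributions

In Section 2 we prove, for every network and every target function, that
$$\mathcal C_{\rm cod}(\mathcal N,f)\le\text{split-cut}(\mathcal N,f)\le\text{min-cut}^*(\mathcal N,f)$$
(Theorem 2.2). In Section 3 we show that the capacity is always at least $\kappa(\mathcal N,\beta)/(s+1)^2$ (Theorem 3.3).

Section 4 treats tightness. For $\lambda$-mixing functions, the two bounds agree in every network up to a factor depending only on $s$ and $\lambda$ (Theorem 4.1). For fixed $s$ and large $q$, this covers almost all target functions (Corollary 4.2). Theorem 4.3 gives sharper constants for two sources. Theorem 4.4 shows that the worst-case gap of both earlier bounds is $\Theta(s\log q)$, and that the new bound improves them by a factor of that order on an explicit network. Section 5 contains two further examples.

We do not claim that split-cut is at most part-cut in every instance. Both are valid, so the smaller can always be used.

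Several tools are borrowed. The proof of Theorem 2.2 views a code as a number-on-the-forehead protocol [13] with advice. The cube-norm inequality goes back to Babai, Nisan and Szegedy [14]. Using its multiplicativity to prove direct product theorems is due to Viola and Wigderson [15]. Theorem 2.4 applies the rank method of Mehlhorn and Schmidt [16]. Obtaining cuts from dual edge lengths is standard in flow theory [17], and the appendix of [1] already fixes the contents of some edges while counting on others. Our contribution is the split cut, the weighted inequality it satisfies, and the proof that this inequality approximately matches an achievable rate in all networks for mixing functions.

## 2 Split-cut upper bound on computing capacity

Fix a $(k,n)$ solution, a split cut $(C,D)$ and a test. Write the messages of the blocks as $x=(x_1,\dots,x_m)$, with $x_l\in(\mathcal A^{I_l})^k$. Let $\varphi^k(x)\in\Gamma^k$ be the componentwise value of $\varphi$. Let $I_{l_0}$ be a block missed by the receiver.

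**Lemma 2.1.** *There are sets $T_{c,d}$ of message tuples and $\Gamma^k$-valued maps $\psi_{c,d}(x)$, indexed by $c\in\mathcal A^{n|C|}$ and $d\in\mathcal A^{n|D|}$, with the following properties.*

1. *For each $d$, every $x$ lies in $T_{c,d}$ for exactly one $c$.*
2. *The indicator of $T_{c,d}$ is a product $g_1\cdots g_m$ of $\{0,1\}$-valued functions, where $g_l$ does not depend on $x_l$.*
3. *The map $\psi_{c,d}$ does not depend on $x_{l_0}$.*
4. *For every $x$ there are $c,d$ with $x\in T_{c,d}$ and $\psi_{c,d}(x)=\varphi^k(x)$.*

*Proof.* Give the sources in $J$ the value $a$ in all $k$ components. Give the sources outside $I\cup J$ an assignment $y$, also repeated in all components.

For given $c,d$, define the *forced run* of the code. All nodes apply their usual functions, but the edges of $C$ and $D$ deliver $c$ and $d$, whatever their tails compute. If a node misses a block, nothing it computes in this run depends on that block.

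For $e\in C$, let $t_e(x,c,d)$ be the vector that the tail of $e$ computes for $e$ in the forced run. It does not depend on $y$, because $K_{C\cup D}\subseteq I\cup J$. Set
$$T_{c,d}=\{x:\ t_e(x,c,d)=c_e\text{ for all }e\in C\}.$$
Order the edges of $C$ topologically. Then $t_e$ depends on $c$ only through earlier edges. So $x$ and $d$ determine a unique solution $c$ of these equations, proving (1). Each equation ignores a block missed by the tail of its edge. Grouping the equations by that block proves (2).

To define $\psi_{c,d}(x)$, perform the forced run for every $y$. In component $j$, the receiver produces a list of outputs indexed by $y$. If this list equals $(f(x',a,y))_y$ for some $x'\in\mathcal A^I$, let the $j$-th entry of $\psi_{c,d}(x)$ be $\varphi(x')$. Otherwise let it be $0$. This is well defined because $\varphi$ is constant on the classes of $\equiv_a$. Property (3) holds because $\rho$ misses $I_{l_0}$.

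Finally, given $x$, let $c,d$ be the vectors on $C,D$ in the ordinary run. They do not depend on $y$. For these values the forced run coincides with the ordinary run for every $y$, and its outputs are correct. This proves (4). ∎

**Theorem 2.2.** *For every network $\mathcal N$ and every target function $f$,*
$$\mathcal C_{\rm cod}(\mathcal N,f)\le\text{split-cut}(\mathcal N,f)\le\text{min-cut}^*(\mathcal N,f).$$

*Proof.* Fix a solution, a split cut, a test and $\theta\in(0,1]$. Draw the $k$ components of $x$ independently from $P$, and put
$$p_d=\sum_c\Pr\big[x\in T_{c,d},\ \psi_{c,d}(x)=\varphi^k(x)\big].$$
By Lemma 2.1(4), $\sum_dp_d\ge1$.

Let $\boldsymbol\chi=(\chi_1,\dots,\chi_k)$ run over the characters of $\Gamma^k$. Orthogonality of characters gives
$$p_d=|\Gamma|^{-k}\sum_{\boldsymbol\chi}S_{\boldsymbol\chi},\qquad 
S_{\boldsymbol\chi}=\sum_c\mathbb E\Big[\boldsymbol\chi(\varphi^k(x))\ \overline{\boldsymbol\chi(\psi_{c,d}(x))}\ \mathbf 1_{T_{c,d}}(x)\Big].$$

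We bound $S_{\boldsymbol\chi}$ in two ways. By Lemma 2.1(1), $|S_{\boldsymbol\chi}|\le1$. By parts (2) and (3), the last two factors in each expectation form a product of $m$ functions of modulus at most $1$, of which the $l$-th ignores $x_l$. Lemma 7.1 therefore gives
$$|S_{\boldsymbol\chi}|\le q^{n|C|}\prod_{j=1}^k\|\chi_j\circ\varphi\|.$$

Now use $\min\{1,z\}\le z^\theta$ for $z\ge0$. Summing over $\boldsymbol\chi$, and then over the $q^{n|D|}$ values of $d$, yields
$$1\le\sum_dp_d\le q^{n(|D|+\theta|C|)}\Big(\frac1{|\Gamma|}\sum_\chi\|\chi\circ\varphi\|^\theta\Big)^k.\tag{1}$$
Taking logarithms and optimizing over all the choices proves the first inequality.

For the second, let $X$ be a cut. Then $(\emptyset,X)$ is a split cut for the single block $I_X$. Choose $a$ so that $\equiv_a$ has $W=W_{X,f}$ classes. Let $\varphi$ label these classes bijectively by $\mathbb Z_W$, and let $P$ be uniform on a set of class representatives. Then $\|\chi\circ\varphi\|=0$ for every $\chi\neq1$. Hence $R_\theta\ge W$. ∎

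**Remark 2.3.** Suppose that the blocks cover all sources and $\varphi=f$. Correctness of the code was used only in Lemma 2.1(4), and that property holds for each $x$ on which the code is correct. So the right side of (1) also bounds the success probability of an arbitrary $(k,n)$ code when the components are drawn independently from $P$.

For two blocks and $D=\emptyset$, matrix rank gives a companion bound.

**Theorem 2.4.** *Let $(C,\emptyset)$ be a split cut for two blocks that cover all sources, and let $\xi:\mathcal B\to\mathbb C$. Let $r\ge2$ be the rank of the matrix $H=\xi\circ f$, with rows indexed by $\mathcal A^{I_1}$ and columns by $\mathcal A^{I_2}$. Then*
$$\mathcal C_{\rm cod}(\mathcal N,f)\le\frac{|C|}{\log_qr}.$$

*Proof.* Apply Lemma 2.1 with $\varphi=f$. There is only one value of $d$, which we omit. Parts (1) and (4) give
$$H^{\otimes k}(x_1,x_2)=\sum_c\mathbf 1_{T_c}(x_1,x_2)\prod_{j=1}^k\xi\big(\psi_c(x_1,x_2)_j\big).$$
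By parts (2) and (3), each summand is a function of $x_1$ times a function of $x_2$. Thus $r^k\le q^{n|C|}$. ∎

## 3 Lower bounds on the computing capacity

A *gathering* consists of a node $v$, paths $P_1,\dots,P_s$ from the respective sources to $v$, and a path $P_0$ from $v$ to $\rho$. For $\alpha\ge0$, its *load* on an edge $e$ is
$$\alpha\mathbf 1[e\in P_0]+\sum_{i=1}^s\mathbf 1[e\in P_i].$$
The *gathering number* $g(\mathcal N,\alpha)$ is the largest total weight of a nonnegative combination of gatherings whose load is at most $1$ on every edge. It is finite because $s\ge2$. This is the embedding linear program of [7] for a computation tree with one internal node, and the next theorem is their time-sharing scheme.

**Theorem 3.1.** *If $|\mathcal B|\le q$, then $\mathcal C_{\rm cod}(\mathcal N,f)\ge g(\mathcal N,\beta)$.*

*Proof.* Take optimal weights and a large integer $t$. To a gathering of weight $w$, assign $\lfloor tw\rfloor$ components of its own. Route these components from every source to its node $v$, which evaluates $f$. Route the results along $P_0$, using $\lceil\beta\lfloor tw\rfloor\rceil$ symbols. Every edge carries at most $t+O(1)$ symbols, and $t\,g(\mathcal N,\beta)-O(1)$ components are computed. Let $t\to\infty$. ∎

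By linear programming duality, $g(\mathcal N,\alpha)$ is the minimum of $\sum_e\ell_e$ over nonnegative edge lengths satisfying
$$\sum_{i=1}^s\operatorname{dist}(\sigma_i,v)+\alpha\operatorname{dist}(v,\rho)\ge1\quad\text{for every node }v.\tag{2}$$
Distances are directed, and are infinite when no path exists.

**Lemma 3.2.** *Every network satisfies $\kappa(\mathcal N,\beta)\le(s+1)^2g(\mathcal N,\beta)$.*

*Proof.* Take optimal lengths in (2) with $\alpha=\beta$. Choose $t$ uniformly from $[0,1/(s+1))$, and put
$$U=\{v:\beta\operatorname{dist}(v,\rho)\le t\},\qquad V_i=\{v:\operatorname{dist}(\sigma_i,v)\le t\}.$$
Let $D$ be the set of edges entering $U$ from outside. Let $C$ be the set of edges that, for some $i$, have their tail in $U\cap V_i$ and their head outside $V_i$. The sets $C$ and $D$ are disjoint.

We show that every $v\in U$ misses a source. By (2),
$$\sum_i\operatorname{dist}(\sigma_i,v)\ge1-t>st,$$
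so $v\notin V_i$ for some $i$. A path from $\sigma_i$ to $v$ that avoids $D$ lies entirely in $U$. It starts in $V_i$ and ends outside $V_i$, so it uses an edge of $C$. Thus $v$ misses $\sigma_i$. Since $U$ contains $\rho$ and the tail of every edge in $C$, the pair $(C,D)$ is a split cut.

By the triangle inequality, an edge $e$ enters $U$ with probability at most $(s+1)\beta\ell_e$. For each $i$, it leaves $V_i$ with probability at most $(s+1)\ell_e$. Therefore
$$\mathbb E\big[\,|C|+|D|/\beta\,\big]\le(s+1)^2\sum_e\ell_e ,$$
and some value of $t$ gives the required split cut. ∎

**Theorem 3.3.** *For every network and every target function,*
$$\mathcal C_{\rm cod}(\mathcal N,f)\ge\frac{\kappa(\mathcal N,\beta)}{(s+1)^2}.$$

*Proof.* If $|\mathcal B|\le q$, combine Theorem 3.1 and Lemma 3.2.

Otherwise $\beta=1$. Let $X$ be a cut of minimum size. Then $(\emptyset,X)$ is a split cut, so $\kappa(\mathcal N,1)\le|X|$. By Menger's theorem, every source has $|X|$ edge-disjoint paths to $\rho$. Time-sharing among the sources delivers all messages to $\rho$ at rate $|X|/s$. ∎

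A two-source network has *two hops* if every edge goes from a source to a relay or from a relay to the receiver. A relay is any node other than the sources and the receiver. Suppose relay $v$ has $a_v$ edges from $\sigma_1$, $b_v$ edges from $\sigma_2$ and $c_v$ edges to $\rho$. Define
$$\mu'=\min\Big\{\sum_v\min(a_v,\,b_v+c_v),\ \sum_v\min(b_v,\,a_v+c_v)\Big\}.$$

**Theorem 3.4.** *Let $s=2$ and $|\mathcal B|\le q$, and write $\mu=\mu(\mathcal N)$. Then*
$$\mathcal C_{\rm cod}(\mathcal N,f)\ge\frac{\mu}{2+\beta\mu}.$$
*If $\mathcal N$ has two hops, then $\mu\le\mu'$ and $\mathcal C_{\rm cod}(\mathcal N,f)\ge\mu'/(1+\beta\mu')$.*

*Proof.* Put $g_0=g(\mathcal N,0)$. Weights that are optimal for $\alpha=0$ have load at most $1+\beta g_0$ when $\alpha=\beta$. After rescaling, Theorem 3.1 gives
$$\mathcal C_{\rm cod}(\mathcal N,f)\ge\frac{g_0}{1+\beta g_0}.$$
The right side increases with $g_0$, so it suffices to bound $g_0$ from below.

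Take optimal lengths in (2) with $\alpha=0$, and choose $t$ uniformly from $[0,1)$. By (2), the sets
$$\{v:\operatorname{dist}(\sigma_1,v)\le t\}\quad\text{and}\quad\{v:\operatorname{dist}(\sigma_2,v)<1-t\}$$
are disjoint. They contain $\sigma_1$ and $\sigma_2$, respectively. Let $C$ consist of the edges leaving either set. No node of $G-C$ is reachable from both sources, so $(C,\emptyset)$ is a split cut. Each edge $e$ belongs to $C$ with probability at most $2\ell_e$. Hence $\mu\le2g_0$.

Now suppose that $\mathcal N$ has two hops. At each relay $v$, put into $C$ the smaller of two edge sets: its $a_v$ edges from $\sigma_1$, or its other $b_v+c_v$ edges. The receiver then misses $\sigma_1$. A relay whose out-edges are in $C$ misses $\sigma_2$, and each source misses the other. Thus $(C,\emptyset)$ is a split cut. Together with the symmetric construction, this shows $\mu\le\mu'$.

Finally, place $\min(a_v,b_v)$ gatherings of weight $1$ at each relay $v$, using distinct in-edges. At most one source has unused edges into $v$. That source has $\min(|a_v-b_v|,c_v)$ further edge-disjoint paths through $v$ to $\rho$. Pair as many as possible of these further paths from $\sigma_1$ with those from $\sigma_2$, forming gatherings at $\rho$. We have
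$$\min(a_v,b_v)+\min\big((a_v-b_v)^+,c_v\big)=\min(a_v,b_v+c_v),$$
and likewise with the sources exchanged. So the total weight is $\mu'$, and $g_0\ge\mu'$. ∎

## 4 On the tightness of the split-cut upper bound

For mixing functions, the upper and lower bounds differ by a factor that does not depend on the network or on either alphabet.

**Theorem 4.1.** *If $f$ is $\lambda$-mixing, then every network with $s$ sources satisfies*
$$\frac{\kappa(\mathcal N,\beta)}{(s+1)^2}\le\mathcal C_{\rm cod}(\mathcal N,f)\le\text{split-cut}(\mathcal N,f)\le\frac{5\cdot2^{s-1}}{\lambda}\,\kappa(\mathcal N,\beta).$$

*Proof.* Only the last inequality remains. Let $(C,D)$ attain $\kappa(\mathcal N,\beta)$. Use the test with $\varphi=f$ and with the group and distribution of Definition 1.5. Put
$$b=|\mathcal B|,\qquad\gamma=\lambda/2^s,\qquad\tau=\min\{\beta,\gamma\},\qquad\theta=\tau/\gamma,\qquad y=q^\tau.$$
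Then $0<\theta\le1$, $y>1$ and $b\ge\max\{2,y\}$.

By Jensen's inequality, the average of $\|\chi\circ f\|^\theta$ over $\chi\ne1$ is at most $q^{-\lambda\theta/2^s}=1/y$. Hence
$$\frac1{R_\theta}\le\frac1b+\Big(1-\frac1b\Big)\frac1y,$$
and the right side decreases as $b$ grows. We deduce that $R_\theta\ge y^{2/5}$, using $2^{8/5}>3$ in each of two cases.

- If $y\le2$, then $b\ge2$ gives $R_\theta\ge2y/(1+y)$. The inequality $2y^{3/5}\ge1+y$ holds at $y=1$ and $y=2$, and between them by concavity.
- If $y\ge2$, then $b\ge y$ gives $R_\theta\ge y^2/(2y-1)$. The inequality $y^{8/5}\ge2y-1$ holds at $y=2$, and its left side has derivative greater than $2$ from there on.

Since $\beta,\gamma\le1$, we have $\tau\ge\beta\gamma$. Therefore
$$\frac{|D|+\theta|C|}{\log_qR_\theta}\le\frac52\Big(\frac{|D|}\tau+\frac{|C|}\gamma\Big)\le\frac5{2\gamma}\Big(|C|+\frac{|D|}\beta\Big).\qquad∎$$

By Remark 2.3, the last bound also applies to codes with errors. At any fixed higher rate, the success probability under the distribution of Definition 1.5 decays exponentially in $k$.

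Taking $\lambda=1/2$ in Example 1.6(a) gives the following.

**Corollary 4.2.** *For any alphabets $\mathcal A$ and $\mathcal B$, all but a fraction at most $s/\sqrt q$ of the maps $f:\mathcal A^s\to\mathcal B$ satisfy*
$$\mathcal C_{\rm cod}(\mathcal N,f)\le\text{split-cut}(\mathcal N,f)\le5\cdot2^s(s+1)^2\,\mathcal C_{\rm cod}(\mathcal N,f)$$
*simultaneously in all networks $\mathcal N$ with $s$ sources.*

With two sources, the constants improve when $\beta\mu(\mathcal N)$ is small.

**Theorem 4.3.** *Let $s=2$ and $|\mathcal B|\le q$, and let $f$ be $\lambda$-mixing. Then, with $\mu=\mu(\mathcal N)$,*
$$\frac{\mu}{2+\beta\mu}\le\mathcal C_{\rm cod}(\mathcal N,f)\le\frac\mu\lambda.$$
*If $\mathcal N$ has two hops, then*
$$\frac{\mu'}{1+\beta\mu'}\le\mathcal C_{\rm cod}(\mathcal N,f)\le\frac{\mu'}\lambda.$$
*In particular, fix $\mathcal N$, $\mathcal B$ and $\epsilon>0$, and let $q\to\infty$. For a fraction of the target functions tending to $1$, the capacity lies in $[\mu/2-\epsilon,\ \mu+\epsilon]$. If $\mathcal N$ has two hops, it lies within $\epsilon$ of $\mu'$ for such a fraction.*

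*Proof.* Some character satisfies $\|\chi\circ f\|^4\le q^{-\lambda}$. By Lemma 7.2, the matrix $\chi\circ f$ has rank at least $q^\lambda>1$. Theorem 2.4 gives the upper bound $\mu/\lambda$. The other inequalities follow from Theorem 3.4. For the last assertions, fix $\lambda<1$ close to $1$, apply Example 1.6(a), and note that $\beta\to0$. ∎

We next compare with the earlier bounds. Divide the sources into blocks $I_1$ and $I_2$ of sizes $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$. The network $\mathcal N_1(M,L)$ has two relays $u,v$ and the following bundles of parallel edges:

- $L$ edges from each source in $I_1$ to $v$;
- $L$ edges from each source in $I_2$ to $u$, and $L$ edges from $u$ to $\rho$;
- $M$ edges from $u$ to $v$, and $M$ edges from $v$ to $\rho$.

**Theorem 4.4.**

(a) *If $f$ depends on all its arguments, then in every network*
$$\text{part-cut}(\mathcal N,f)\le\text{min-cut}^*(\mathcal N,f)\le(s\log_2q)\ \mathcal C_{\rm cod}(\mathcal N,f).$$

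(b) *Let $\mathcal N=\mathcal N_1(1,\lceil s\log_2q\rceil)$, let $0<\epsilon<1$, and put $\Lambda=(1-\epsilon)\lfloor s/2\rfloor$. All but a fraction at most $2q^{-\epsilon\lfloor s/2\rfloor}$ of the maps $f:\mathcal A^s\to\{0,1\}$ satisfy*
$$\text{part-cut}(\mathcal N,f)\ge\log_2q,\qquad\text{split-cut}(\mathcal N,f)\le\frac{16}\Lambda,\qquad\mathcal C_{\rm cod}(\mathcal N,f)\le\frac2\Lambda.$$

*Proof.* (a) The first inequality holds because $n_{X,f}\ge W_{X,f}$. Let $X$ be a cut of minimum size. Since $f$ depends on a source in $I_X$, we have $W_{X,f}\ge2$. Thus $\text{min-cut}^*(\mathcal N,f)\le|X|\log_2q$. The capacity is at least $|X|/s$, as in the proof of Theorem 3.3.

(b) Write $L=\lceil s\log_2q\rceil$. A cut with at least $L$ edges contributes at least $L/s\ge\log_2q$ to part-cut.

A cut $X$ with fewer edges leaves an edge in every bundle of size $L$. To separate any source, it must therefore contain the edge $(v,\rho)$. The same is true of every part of a strong partition of $X$, so such a partition has only one part. All sources reach $v$, so $K_X=\{1,\dots,s\}$. The classes of $\equiv_a$ are then determined by the value of $f$. Hence $n_{X,f}=W_{X,f}\le2$, and $X$ also contributes at least $\log_2q$.

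Now let $C=\{(u,v),(v,\rho)\}$. In $G-C$, the nodes $u$ and $\rho$ miss $I_1$, and $v$ misses $I_2$. Thus $(C,\emptyset)$ is a split cut for these two blocks.

Put $h=(-1)^f$ and use the uniform distribution. By Lemma 7.3 and Markov's inequality, $\|h\|^4\le q^{-\Lambda}$ outside the stated fraction of maps. Lemma 7.2 and Theorem 2.4 then bound the capacity by $2/\Lambda$. Moreover,
$$R_\theta\ge\frac2{1+q^{-\theta\Lambda/4}},\qquad\text{and}\qquad\lim_{\theta\to0}\frac1\theta\log_q\frac2{1+q^{-\theta\Lambda/4}}=\frac\Lambda8.$$
Since $|C|=2$, this gives $\text{split-cut}(\mathcal N,f)\le16/\Lambda$. ∎

## 5 Example networks

The first example shows why the two kinds of edges must be combined in one cut.

**Example 5.1.** Let $s=2$, and let $f$ be binary-valued and $\tfrac12$-mixing. Put $M=\lceil\log_2q\rceil$ and $L=2M^2$. Form $\mathcal N_2$ from $\mathcal N_1(M,L)$ by adding a relay $w$, with $L$ edges from each source and one edge to $\rho$.

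Let $C$ consist of the two bundles of size $M$, and let $D=\{(w,\rho)\}$. The nodes $u$ and $\rho$ miss $I_1$, and $v$ misses $I_2$, so this is a split cut. Thus $\kappa(\mathcal N_2,\beta)\le3M$, and Theorem 4.1 gives
$$\text{split-cut}(\mathcal N_2,f)\le60M=O(\log q).$$

An ordinary cut with at least $L$ edges contributes at least $M^2$ to part-cut. A smaller cut contains all $M$ edges from $v$ to $\rho$, so it has $n_{X,f}\le2$ by the argument for Theorem 4.4(b). Hence $\text{part-cut}(\mathcal N_2,f)\ge M\log_2q$.

A split cut with $D=\emptyset$ needs at least $L$ edges. Otherwise $w$ would miss no source, so $(w,\rho)$ could not be in $C$, and then $\rho$ would miss no source either. Consequently the strong-partition bound and the rank bound of Theorem 2.4 are both $\Omega(\log^2q)$ on this network.

For mixing functions with $|\mathcal B|\le q$, Lemma 3.2 and Theorem 4.1 show that gathering is optimal up to a factor depending on $s$ and $\lambda$. The second example shows that this factor must grow with $s$.

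**Example 5.2.** Let $M$ be an integer with $3\le s\le M\le\log_2q$, and let $f$ be any binary-valued function. The network $\mathcal N_3$ has relays $u_1,u_2,v$ and the following edges:

- for $i=1,2$, bundles of $M$ edges from $\sigma_i$ to $u_i$ and from $u_i$ to $v$;
- for $i\ge3$, bundles of $M$ edges from $\sigma_i$ to each of $u_1$, $u_2$ and $\rho$;
- one edge from $v$ to $\rho$.

Only $v$ and $\rho$ are reachable from all sources. A gathering at $v$ puts total load $s$ on the $2M$ in-edges of $v$. A gathering at $\rho$ puts load at least $2$ on $(v,\rho)$. Thus
$$g(\mathcal N_3,\beta)\le\frac{2M}s+\frac12\le\frac{5M}{2s}.$$

A faster code uses sorting. Let $z_j$ be the tuple of $j$-th messages of $\sigma_3,\dots,\sigma_s$. The nodes $u_1,u_2,\rho$ receive every $z_j$ and sort the component indices by $z_j$, breaking ties by index. Each $u_i$ sends the messages of $\sigma_i$ to $v$ in this order. It also sends the histogram of the $z_j$, which takes $O(\log k)$ symbols.

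The node $v$ can now evaluate $f$ on every component in sorted order. It sends the $k$ resulting bits to $\rho$, which restores the original order. Since $M\le\log_2q$, a block length $n=k/M+O(\log k)$ suffices. Hence
$$\mathcal C_{\rm cod}(\mathcal N_3,f)\ge M\ge\frac{2s}5\,g(\mathcal N_3,\beta).$$

## 6 Conclusions

The corrected min-cut bound is the one-block case of a more general inequality, in which edges leaving partly informed nodes are charged a lower price. For a fixed number of sources and a large alphabet, this inequality determines the computing capacity of almost every target function in every network up to a constant factor. The earlier general bounds can miss it by a factor of order $s\log q$.

Our constant is exponential in $s$ because of the repeated use of the Cauchy–Schwarz inequality in Lemma 7.1. We do not know whether a polynomial constant is possible. The upper bound also applies to functions such as the arithmetic sum and the maximum, but we make no claim about its tightness for them.

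## 7 Appendix

The following facts about the cube norm are standard; see [14, 15]. We include proofs for completeness.

**Lemma 7.1.** *The expectation in Definition 1.3 is nonnegative. If $|g_l|\le1$ and $g_l$ does not depend on $x_l$, for $l=1,\dots,m$, then*
$$\Big|\mathbb E\Big[h\prod_lg_l\Big]\Big|\le\|h\|.$$
*If $h(x)=\prod_jh_j(x^{(j)})$, where the components $x^{(j)}$ are independent with law $P$, then $\|h\|=\prod_j\|h_j\|$.*

*Proof.* We prove the first two claims by induction on $m$. For $m=1$, the expectation is $|\mathbb Eh|^2$ and $g_1$ is constant.

For $m>1$, let $z,z'$ be independent copies of $x_m$, and put $h_{z,z'}=h(\cdot,z)\overline{h(\cdot,z')}$. The definition gives
$$\|h\|^{2^m}=\mathbb E_{z,z'}\|h_{z,z'}\|^{2^{m-1}}\ge0.$$
Since $g_m$ ignores $x_m$, the Cauchy–Schwarz inequality gives
$$\Big|\mathbb E\Big[h\prod_lg_l\Big]\Big|^2\le\mathbb E_{x_{<m}}\Big|\mathbb E_{x_m}\Big[h\prod_{l<m}g_l\Big]\Big|^2
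=\mathbb E_{z,z'}\mathbb E_{x_{<m}}\Big[h_{z,z'}\prod_{l<m}g_l(\cdot,z)\overline{g_l(\cdot,z')}\Big].$$
By induction this is at most $\mathbb E_{z,z'}\|h_{z,z'}\|$, which is at most $\|h\|^2$ by Jensen's inequality.

The last claim holds because the expectation defining the norm factors over $j$. ∎

**Lemma 7.2.** *If $m=2$ and $|h|=1$ everywhere, then the matrix $h$ has rank at least $\|h\|^{-4}$.*

*Proof.* Put $H(x,y)=\sqrt{P_1(x)P_2(y)}\,h(x,y)$. The nonnegative eigenvalues of $HH^*$ sum to $1$, and their squares sum to $\|h\|^4$. By the Cauchy–Schwarz inequality,
$$1\le\operatorname{rank}(H)\,\|h\|^4\le\operatorname{rank}(h)\,\|h\|^4.\qquad∎$$

**Lemma 7.3.** *Partition the sources into $m$ blocks, each of size at least $t$, and use the uniform distribution on $\mathcal A^s$. Let $f$ be a uniformly random map into a finite abelian group, and let $\chi\neq1$ be a character of that group. Then*
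$$\mathbb E_f\|\chi\circ f\|^{2^m}\le mq^{-t}.$$

*Proof.* Exchange the two expectations. If $x_l^0\ne x_l^1$ for every $l$, then the $2^m$ points in Definition 1.3 are distinct. The corresponding factors are independent and have mean zero over $f$. The remaining event has probability at most $mq^{-t}$, and the product always has modulus $1$. ∎
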